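# Lloyd's Algorithm Can Undo k-means++ under Approximation Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-means++ method has two stages: centers are seeded by sampling and then improved by Lloyd's algorithm. The second stage never raises the cost, so analyses usually ignore it. Agarwal, Jaiswal and Pal [AJP13] study the seeding under the $(1+\alpha,\epsilon)$-approximation stability condition of Balcan et al. [BBG09]. They obtain a constant approximation with probability $\Omega(1/k)$ when all optimal clusters are large, and show that the cost can be bad when some are small. However, the purpose of the stability condition is to classify most points correctly, and in their bad example the algorithm still does so. In this work, we show that with small clusters the classification can fail too, and that Lloyd's algorithm can be the cause. For any fixed $\alpha,\epsilon,\eta>0$ and all large $k$, we construct a stable dataset of size and dimension polynomial in $k$ on which the following happens with probability $1-\exp(-k^{\Omega(1)})$. The seeding misclassifies only a $k^{-\Omega(1)}$ fraction of the points, but Lloyd's algorithm, run to convergence from these seeds, misclassifies at least a $1-\eta$ fraction. We also show that the worst-case expected *impurity* of the final clustering is $\Theta(\min\{1,\epsilon\log k/\alpha\})$, provided that $\alpha\le\ln k$ and that $\epsilon$ and $\epsilon/\alpha$ are at least $k^{-c}$ for a small constant $c$.

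## 1 Introduction

We use the following form of the k-means problem:

> The input is a multiset $\mathcal X$ of $n$ points in $\mathbb R^d$. A *clustering* is a partition of $\mathcal X$ into $k$ parts, some of which may be empty. Its cost is the sum of the squared distances from the points to the centroids of their parts. The goal is to find a clustering of minimum cost.

We write $D(x,y)=\|x-y\|^2$. We fix an optimal clustering $\mathcal C^*$ and denote its cost by $OPT$. The k-means++ method runs the following two algorithms, one after the other.

> (**SampAlg**) The first seed is a uniformly random data point. Each of the other $k-1$ seeds is a data point drawn with probability proportional to its squared distance from the nearest earlier seed.

> (**Lloyd**) Start with the seeds as centers. In each round, assign every point to its nearest center, and then move every center to the centroid of the points assigned to it (its *cell*). Stop when no center moves, and output the cells.

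Ties go to the lowest-numbered center, and a center with an empty cell stays where it is. In this work, we study how many points the method classifies correctly.

**Previous work.** Arthur and Vassilvitskii [AV07] show that the worst-case expected approximation factor of **SampAlg** is $\Theta(\log k)$. Makarychev et al. [MRS20] improve the upper bound to $5(\ln k+2)$, and Reddy [Red26] determines the exact value. A logarithmic factor can occur with overwhelming probability [BR11], even in the plane [BJA14].

Better bounds hold for separated data [ORSS06, JG12]. Agarwal et al. [AJP13] consider $(1+\alpha,\epsilon)$-approximation stable data. For $\alpha\le1$, they obtain a constant approximation with probability $\Omega(1/k)$ if every optimal cluster has at least $60\epsilon n/\alpha^2$ points. To show that some size condition is needed, they take the instance of [BR11] and add $(1-\epsilon)n$ copies of a distant point. This example concerns only the cost. The added copies always stay together, so every run on it classifies all but an $\epsilon$ fraction of the points correctly. It leaves open whether an accuracy guarantee survives without the size condition.

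The accuracy guarantees for **Lloyd** in [KK10, AS12, LZ16] start from a good estimate of *every* cluster. Awasthi et al. [ABC+15] give separated instances on which the full k-means++ method fails to recover the clusters. There the seeding makes the mistake and **Lloyd** does not repair it. Ackerman et al. [ABLS13] show that the effect of a few added points on **Lloyd** depends on the initialization. We know of no earlier example in which **Lloyd** ruins an accurate k-means++ seeding of stable data.

**Our results.** We use two measures of error.

**Definition 1 (distance and impurity).** *For clusterings $\mathcal C$ and $\mathcal C'$, consider the quantity $\frac1n\sum_i|C_i\setminus C'_{\pi(i)}|$. Its minimum over all permutations $\pi$ of $\{1,\dots,k\}$ is $\mathrm{dist}(\mathcal C,\mathcal C')$. Its minimum over all maps $\pi$ from $\{1,\dots,k\}$ to itself is $\mathrm{imp}(\mathcal C,\mathcal C')$.*

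So $\mathrm{dist}(\mathcal C,\mathcal C^*)$ is the fraction of misclassified points. The impurity $\mathrm{imp}(\mathcal C,\mathcal C^*)$ charges for merging optimal clusters but not for splitting them. Since $\mathrm{imp}\le\mathrm{dist}$, a lower bound on impurity is the stronger statement. Composing maps shows that both measures satisfy the triangle inequality, and dist is symmetric.

**Definition 2 ($(1+\alpha,\epsilon)$-approximation stability [BBG09]).** *The dataset $\mathcal X$ is $(1+\alpha,\epsilon)$-approximation stable if $\mathrm{dist}(\mathcal C,\mathcal C^*)\le\epsilon$ for every clustering $\mathcal C$ of cost at most $(1+\alpha)OPT$.*

**Negative result for small clusters.** The next theorem is our main result.

**Theorem 1 (Main Theorem).** *For every $0<\eta<1$ there are $c>0$ and $k_0$ such that the following holds. Let $k\ge k_0$, $0<\epsilon\le1$ and $\alpha>0$, with $\min\{\epsilon,\epsilon/\alpha\}\ge k^{-c}$. There is a $(1+\alpha,\epsilon)$-approximation stable dataset, of size and dimension polynomial in $k$, on which both of the following hold with probability at least $1-\exp(-k^c)$:*

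*(a) The clustering $\mathcal S$ obtained by assigning each point to its nearest seed has $\mathrm{dist}(\mathcal S,\mathcal C^*)\le k^{-c}$.*

*(b) The clustering $\mathcal L$ that **Lloyd** outputs from these seeds has*
$$\mathrm{imp}(\mathcal L,\mathcal C^*)\ge\min\Big\{1-\eta,\ \frac{c\,\epsilon\ln k}{\alpha}\Big\}.$$

For example, there are datasets on which every 100-approximate clustering is 99% correct and the seeding is 99% correct, while the final output is at most 1% correct. By a union bound, polynomially many restarts do not help. The result is asymptotic: our constant $c$ is very small, and we have not tried to optimize it.

**A matching upper bound.** An adaptation of the arguments of [BBG09] shows that the loss in Theorem 1 is the largest possible.

**Theorem 2.** *Let $\mathcal X$ be $(1+\alpha,\epsilon)$-approximation stable, with $OPT>0$ and $\epsilon n\ge1$. Every clustering $\mathcal C$ of cost $\rho\cdot OPT$ has $\mathrm{imp}(\mathcal C,\mathcal C^*)\le12\epsilon+117\rho\epsilon/\alpha$. In particular, the output of the k-means++ method has expected impurity $O(\epsilon+\epsilon\log k/\alpha)$.*

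Taking $\eta=1/2$ in Theorem 1, we get the following.

**Corollary 1.** *There is a constant $c>0$ such that the following holds for large $k$. Let $\alpha\le\ln k$ and $\min\{\epsilon,\epsilon/\alpha\}\ge k^{-c}$. The worst-case expected impurity of the k-means++ method, over datasets as in Theorem 2, is $\Theta(\min\{1,\epsilon\log k/\alpha\})$.*

**Idea of the construction.** Almost all of the data lies in *heavy* clusters, and almost all of these receive a seed. There are also many very light clusters, called *sinks*. A distant simplex wastes some seeds, so some sinks are missed. This gives a cost of order $\log k\cdot OPT$ but almost no misclassification. A gadget that we call a *pump* then makes **Lloyd** move centers from the heavy clusters to the missed sinks.

There are two difficulties. First, a sink is about $k^5$ times lighter than a heavy cluster, yet missing it may cost only a constant factor more. Otherwise the seeding would miss the heavy clusters instead. Such a sink cannot drag a center away directly. Our *slide* carries a center across this range of weights in $O(\log^2k)$ small steps, and loses only a constant factor in cost overall. Second, one arriving center must not capture all the missed sinks together. Our *clock* makes it meet them one at a time.

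Wasted seeds drive the lower bound of [AV07], and a single simplex is used as a reservoir for them in [Red26]. Steering **Lloyd** by weighted points near cell boundaries is familiar from running-time lower bounds [HS05, AV06, Vat11]. Weights that decay as the inverse square of the distance appear in [BJA14] for a different purpose.

## 2 The Pump

Fix an integer $q\ge2$, and let $k$ be sufficiently large in terms of $q$. In this section and the next, asymptotic notation may hide a dependence on $q$. We use weighted points. A point stands for a number of copies proportional to its weight, and sizes and costs are measured in weight. Let
$$\sigma=\frac1{2q},\qquad m=\lceil5\log_2k\rceil,\qquad N=m^2+1,\qquad\lambda=2^{-m}\le k^{-5}.$$
The vectors $e,f,f_a,g_{ab},u_i$ below are orthonormal. The *axis* is the line spanned by $e$, and the *height* of a point $y$ is $\langle y,e\rangle$. We identify a number $x$ with the point $xe$.

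**The slide.** Let $W_0=2$, $W_{N+1}=0$, and
$$W_{1+am+b}=2^{-a}\Big(1-\frac b{2m}\Big)\qquad(0\le a<m,\ 0\le b\le m).$$
This sequence decreases, with $W_1=1$ and $W_N=\lambda$. Define
$$\mu_0=24q,\qquad\mu_{i+1}=\mu_i\cdot\frac{W_i+W_{i+1}}{2W_{i+1}}\quad(i<N),\qquad Z=\mu_N.$$
The slide consists of the axis points $x_i=\mu_i/2$ for $0\le i<N$, and $x_N=Z$. The weight of $x_i$ is $W_i-W_{i+1}$.

**Lemma 1.** *The slide has the following properties.*

*(a) $12q=x_0<x_1<\dots<x_{N-1}=\frac m{2m+1}Z$.*

*(b) The centroid of $x_i,\dots,x_N$ is $\mu_i$. In particular, the weighted sum of all slide points is $48q$.*

*(c) $q^2\le\lambda Z^2\le1700q^2$. In particular, $Z\ge k^{5/2}$.*

*Proof.* Part (a) holds because $\mu_i$ increases and $W_{N-1}=(1+1/m)W_N$. Part (b) follows by downward induction from the identity $W_i\mu_i=(W_i-W_{i+1})\mu_i/2+W_{i+1}\mu_{i+1}$. For (c), we have
$$\frac{W_{i+1}\mu_{i+1}^2}{W_i\mu_i^2}=1+\frac{(W_i-W_{i+1})^2}{4W_iW_{i+1}}.$$
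This ratio is $9/8$ for $i=0$. For each of the other $m^2$ values of $i$, it lies between $1$ and $1+1/(4m^2)$. Since $W_0\mu_0^2=1152q^2$, we get $1296q^2\le\lambda Z^2\le1296\exp(1/4)q^2$. ∎

**The clock.** Let $R\le k$, $\tau=Z/(10k^3)$ and $\gamma_0=Z$. For $1\le i\le R$, define
$$t_i=\frac{\gamma_{i-1}+3Z}2-\tau,\qquad\gamma_i=\gamma_{i-1}+\frac{t_i-\gamma_{i-1}}{k^3+i}.$$
If each $t_i$ has weight $\lambda/k^3$, then $\gamma_i$ is the centroid of $x_N,t_1,\dots,t_i$. By induction, $Z\le\gamma_{i-1}\le(1+(i-1)/k^3)Z$ and $0.9Z\le t_i-\gamma_{i-1}\le Z$. Hence
$$8\tau\le\gamma_i-\gamma_{i-1}\le10\tau.\tag{1}$$
It follows that the $t_i$ increase, and that $t_i$ and $t_i-\tau$ are within $Z/k^2$ of $2Z$.

**The whole gadget.** Let $K$ be a multiple of $q$. A pump consists of the following points, where $1\le a\le K/q$, $1\le b<q$ and $1\le i\le R$.

| Name | Position | Weight |
|---|---|---|
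| keeper of group $a$ | $2f_a+(\sigma-\frac12)e$ | $1$ |
| sources of group $a$ | $2f_a+g_{ab}+\sigma e$ | $1$ each |
| stopper | $0$ | $200q^2$ |
| slide | $x_0,\dots,x_N$ | as above |
| tick $i$ (two points) | $t_ie\pm2Zf$ | $\lambda/(2k^3)$ each |
| sink $v_i$ | $(t_i-\tau)e+2Zu_i$ | $4\lambda$ |
| anchor | $3Ze$ | $1$ |

The keepers and sources are the $K$ *heavy* points. All other points together have weight $O(1)$.

A set of seeds at distinct points of the pump is *regular* if it contains every heavy point, the stopper and the anchor, and contains no tick point. It may contain any of the slide points and sinks.

We now run **Lloyd** on a single pump from regular seeds. While all centers are orthogonal to $f$, both points of tick $i$ go to the center that their midpoint would choose. The new centers are then again orthogonal to $f$. So, for the rest of this section, we treat tick $i$ as the single axis point $t_i$, with weight $\lambda/k^3$.

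Call a set of centers *orderly* if it consists of exactly the following.

1. One *keeper center* for each group, at the centroid of the keeper and some of the sources of that group.
2. One *source center* for each of some of the sources, located on that source. The other sources are *drained*.
3. One *stopper center*, on the axis with height in $[0,\sigma/2]$, and one *anchor center*, within distance $\tau/10$ of the anchor.
4. One *sink center* for each of some of the sinks, within distance $Z/2$ of that sink. The other sinks are *vacant*. Let $j$ be the least index of a vacant sink, with $j=R+1$ if there is none.
5. Any number of *travellers*, within distance $3$ of the axis and with height in $[3,Z/2)$.
6. At most one *leader*, on the axis with height in $[Z/2,\gamma_{j-1}]$.

Regular seeds are orderly. A seed at $x_N$ is the leader, and the other seeds on the slide are travellers.

**Lemma 2.** *A round of **Lloyd** takes orderly centers to orderly centers. The cell of a keeper center consists of the keeper and the drained sources of its group. Roles change only in the following ways:*

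- *A source center becomes a traveller, exactly when its cell contains a slide point.*
- *A traveller becomes the leader, or the leader becomes a traveller.*
- *The leader becomes a sink center, exactly when its cell contains a sink.*

*Proof.* We first find where each point is assigned.

*Heavy points, stopper and anchor.* A source with a source center goes to that center. Suppose a keeper center is the centroid of its keeper and $s$ sources. Its squared distance from the keeper is $(s+s^2/4)/(s+1)^2\le1/2$. Its squared distance from any source of the group is at most $1+(s+1/4)/(s+1)^2\le3/2$. A source center of the group is at squared distance $5/4$ from the keeper and $2$ from the other sources. All remaining centers are at distance at least $2$ from the group. So the keeper and the drained sources go to the keeper center. The stopper and the anchor clearly go to their own centers.

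*Slide points.* Let $x$ be a slide point, so $12q\le x\le Z$. Since $\sigma x\ge6$, any source center $c$ and the stopper center $o$ satisfy
$$D(x,c)=(x-\sigma)^2+5<(x-\sigma/2)^2\le D(x,o)\le x^2.\tag{2}$$
A keeper center has height at most $\sigma-1/(2q)=0$ and is off the axis, so it is farther from $x$ than $o$ is. The anchor center and the sink centers are at distance at least $1.5Z$ from $x$. So $x$ goes to a source center, the stopper center, a traveller or the leader. If there is a leader, then $x_N$ goes to it, as it is the only center within distance $Z/2$ of $x_N$.

*Ticks and sinks.* A sink with a sink center goes to that center. The anchor center is within $1.01Z$ of every tick and within $2.25Z$ of every sink. Any center other than the anchor center and the leader is of one of two kinds:

- It has height below $Z/2$ and is within distance $3$ of the axis. Then it is at least $1.4Z$ from every tick and $2.4Z$ from every sink.
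- It is a sink center. Then it is at least $1.5Z$ from every tick and $(\sqrt8-1/2)Z>2.3Z$ from every other sink.

So each tick and each vacant sink goes to the anchor center or to the leader.

Let $y$ be such a point, with height $h_y$, and suppose there is a leader at height $h$. Then
$$D(y,he)-D(y,3Ze)=(3Z-h)(2h_y-3Z-h),$$
and $3Z-h\ge1.9Z$. Replacing the anchor by the anchor center changes $D(y,3Ze)$ by less than $Z\tau$. Also, $2h_y-3Z$ equals $\gamma_{i-1}-2\tau$ for $y=t_i$, and $\gamma_{i-1}-4\tau$ for $y=v_i$. This gives the following rules:
$$t_i\text{ goes to the leader if }h\ge\gamma_{i-1}-\tau,\text{ and does not if }h\le\gamma_{i-1}-3\tau;\tag{3}$$
$$\text{a vacant }v_i\text{ goes to the leader if }h\ge\gamma_{i-1}-3\tau,\text{ and does not if }h\le\gamma_{i-1}-5\tau.\tag{4}$$
Since $h\le\gamma_{j-1}$, inequality (1) shows that the leader receives no $t_i$ or $v_i$ with $i>j$.

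We now move the centers.

*Centers that keep their roles.* A keeper center keeps the required form, and a sink center moves onto its sink. The stopper center stays on the axis. By Lemma 1(b), its new height is at most $48q/(200q^2)\le\sigma/2$. The ticks and sinks have total weight at most $5k^{-4}$ and lie within $3Z$ of the anchor. So the new anchor center is within $15Z/k^4\le\tau/10$ of the anchor.

*Source centers.* A source center $c$ that receives no slide point stays in place. Suppose it receives $x_i$ with $i>0$. We claim that it also receives $x_0$. All source centers are equally far from any given axis point, so $c$ is the lowest-numbered one. If $c'$ is a traveller or the leader, then $c'$ is higher than $c$. Hence $D(x,c')-D(x,c)$ strictly decreases as $x$ moves up the axis. It is nonnegative at $x_i$, so it is positive at $x_0$. Together with (2), this proves the claim.

So a source center that receives any slide point receives $x_0$, which has weight $1$. Its new height is at least $x_0/2=6q$ and at most $(\sigma+48q)/2<Z/2$. It stays within distance $3$ of the axis, so it becomes a traveller.

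*Travellers.* A traveller receives only slide points. If its cell is empty or omits $x_N$, it remains a traveller, by Lemma 1(a). If it receives $x_N$, then there was no leader. It moves to an axis point in $[x_0,Z]$, where it is either a traveller or the only leader.

*The leader.* Suppose the leader receives $v_j$. By (4), we have $h>Z-5\tau>2x_{N-1}$. So the stopper center is closer than the leader to each of $x_0,\dots,x_{N-1}$. The leader's cell therefore consists of $v_j$, which has weight $4\lambda$, and of $x_N$ and some ticks. The latter points have total weight at most $(1+k^{-2})\lambda$ and lie within $2.25Z$ of $v_j$. The centroid is within $Z/2$ of $v_j$, so the leader becomes its sink center.

Otherwise the leader receives no sink. If $j\le R$, then (4) gives $h<\gamma_{j-1}-3\tau$, so by (3) the leader does not receive $t_j$. Whether or not $j\le R$, its cell consists of $x_N$, possibly other slide points, and a subset of $\{t_1,\dots,t_{j-1}\}$. The centroid of $x_N,t_1,\dots,t_{j-1}$ is $\gamma_{j-1}$. Removing ticks or adding slide points can only lower it. So the new center is on the axis in $[x_0,\gamma_{j-1}]$, where it is either a traveller or the only leader. ∎

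The next lemma says that the pump runs until it has exhausted either the sources or the vacant sinks.

**Lemma 3.** *Suppose **Lloyd** starts from regular seeds that omit $V$ sinks. When it stops, at least $\min\{K-K/q,\ V-N-1\}$ sources are in the same cluster as their keeper.*

*Proof.* The final centers are orderly by Lemma 2. Suppose that both a source center and a vacant sink remain.

No center moves in the last round. So no source center receives a slide point, and the leader, if there is one, receives no sink. By (2), the stopper center receives no slide point either. Hence $x_N$ goes to a traveller or the leader. Call this center $c$. Its cell contains only slide points and ticks. The region assigned to a center is an intersection of open and closed half-spaces, so it is convex. The cell is therefore
$$\{x_i,\dots,x_N,t_1,\dots,t_l\}$$
for some $i\le N$ and $l\ge0$, and $c$ is its centroid.

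If $i<N$, then $c$ has height at least $\mu_i=2x_i$. So $D(x_i,c)\ge x_i^2$, and by (2) a source center is strictly closer to $x_i$. This is a contradiction.

If $i=N$, then $c$ is the leader and has height $\gamma_l$. Orderliness gives $l<j\le R$. By (3), the tick $t_{l+1}$ goes to $c$. This is again a contradiction.

So either all $K-K/q$ sources are drained, or no sink is vacant. In the second case, $V$ centers have become sink centers. At most $N+1$ of them started on the slide, and the others started as source centers. Thus at least $V-N-1$ sources are drained. By Lemma 2, every drained source is in the cluster of its keeper. ∎

## 3 Proof of Theorem 1

Let $q=\lceil2/\eta\rceil$, $E=34000q^2$, $\kappa=1/(20E)$ and $c=1/(100E)$. Let $\nu=20\lambda Z^2$, so that $1\le\nu\le E$ by Lemma 1(c). Define
$$r=\lceil k^\kappa\rceil,\qquad G=r^2,\qquad K=qr^2,\qquad M=K\cdot\min\Big\{1,\frac{\epsilon\ln k}{75E\alpha}\Big\},$$
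$$T=\frac1\nu\ln\frac k{2GM},\qquad\Lambda=\frac{3GM}T.$$
We have $\min\{\epsilon,\epsilon/\alpha\}\ge1/r$. So the following hold for large $k$, uniformly in $\alpha$ and $\epsilon$:
$$r\le M\le K,\qquad\epsilon K\ge r,\qquad GK\le k^{5\kappa},\qquad\frac{0.8\ln k}E\le T\le\frac{\ln k}\nu,\qquad1\le\Lambda\le\min\Big\{k,\frac{\epsilon GK}{20\alpha}\Big\}.\tag{5}$$

The dataset $\mathcal X$ has the following $G+1$ parts.

1. There are $G$ pumps, each with $K$ heavy points. They have $k-1-G(K+N+3)$ sinks in total, divided as evenly as possible. So each pump has $(1-o(1))k/G$ sinks.
2. The *reservoir* is a regular simplex with $k^2$ vertices. Each vertex has weight $\lambda$, and the squared edge length is $2\Lambda/(\lambda k^2)$.

We translate the parts so that the distance between the convex hulls of any two exceeds the diameter of every part.

The total weight is $n=GK+O(G)$. Every weight is a multiple of $\lambda/(2mk^3)$, so $\mathcal X$ corresponds to a multiset of at most $k^9$ points. The dimension is $O(k^2)$.

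The points of the pumps other than the tick points are called *sites*. There are exactly $k-1$ sites. The *planted* clustering $\mathcal P$ has one cluster for each site and one for the reservoir. The tick points of a pump are placed with its anchor.

We first prove stability. The next lemma applies to all clusterings, including those that separate copies of a point.

**Lemma 4.** *Let $\beta\ge0$. Every clustering $\mathcal C$ of cost at most $\Lambda+\beta$ satisfies $n\cdot\mathrm{dist}(\mathcal C,\mathcal P)\le8\beta+O(G\log^2k)$.*

*Proof.* Any $s\ge1$ reservoir points cost at least $(s-1)\Lambda/k^2$ with respect to a single center. By concavity of the cost of a cluster in its weights, separating copies of a point cannot lower the optimal $k$-means cost of the reservoir. So the reservoir contributes at least $(k^2-k)\Lambda/k^2\ge\Lambda-1$ to the cost of $\mathcal C$. The pumps therefore contribute at most $\beta'=\beta+1$.

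Draw an open ball of radius $1/2$ around each heavy point and one of radius $Z$ around each sink. These $k-1-G(N+3)$ balls are disjoint. If a ball contains no centroid of $\mathcal C$, then its point costs at least $1/4$. So at most $4\beta'$ balls contain no centroid. There are at most $k$ centroids, so at most $4\beta'+G(N+3)+1$ balls contain two or more.

Match each heavy point whose ball contains exactly one centroid with the cluster of that centroid. The unmatched weight is of three kinds:

- Weight of points that are not heavy. This is $O(G)$.
- Weight of heavy points whose balls contain several centroids. This is at most $4\beta'+G(N+3)+1$.
- Heavy weight that is assigned to a centroid outside its own ball. This is at most $4\beta'$.

Since $N=O(\log^2k)$, the lemma follows. ∎

**Lemma 5.** *The dataset $\mathcal X$ is $(1+\alpha,\epsilon)$-approximation stable, and $\mathrm{dist}(\mathcal C^*,\mathcal P)=O(\log^2k/K)$.*

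*Proof.* In $\mathcal P$, the reservoir costs less than $\Lambda$. The anchor clusters together cost at most $k\cdot(\lambda/k^3)\cdot9Z^2\le1$, and the other clusters cost nothing. So $OPT\le\Lambda+1\le2\Lambda$. Lemma 4 with $\beta=1$ gives the second claim.

A $(1+\alpha)$-approximate clustering $\mathcal C$ costs at most $\Lambda+1+2\alpha\Lambda$. Using Lemma 4, the triangle inequality and (5), we get
$$n\cdot\mathrm{dist}(\mathcal C,\mathcal C^*)\le16\alpha\Lambda+O(G\log^2k)\le0.8\,\epsilon GK+O(G\log^2k)\le\epsilon n.$$
The last step uses $\epsilon K\ge r$. ∎

Next we analyze the seeding. Here each tick is again a pair of points off the axis.

**Lemma 6.** *With probability at least $1-\exp(-k^c)$, the seeds chosen by **SampAlg** satisfy the following.*

*(a) The reservoir contains a seed, and fewer than $r$ heavy points are not seeds.*

*(b) In all but at most $2r$ pumps, the seeds are regular and omit at least $M$ sinks.*

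*Proof.* The *rate* of a point is its weight times its squared distance from the nearest seed chosen so far. We run the sampling in continuous time, as in the exponential race of [MRS20].

Give every weighted point an independent Poisson process of unit intensity on $[0,\infty)^2$. Choose the first seed at time $0$. After that, a point becomes a seed at time $t$ if its process has an atom $(t,y)$ with $y$ at most its current rate. The next seed is then always chosen in proportion to the rates, so the first $k$ seeds are distributed as in **SampAlg**. We let the process continue beyond these seeds.

Say that a point *rings at level $y$ by time $t$* if its process has an atom in $[0,t]\times[0,y]$. This has probability $1-\exp(-yt)$, independently for different points.

Let $\nu_\pm=(1\pm1/k)\nu$. The following bounds hold for points that are not yet seeds.

- A heavy point, stopper or anchor has rate at least $1$.
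- A sink has rate at least $\nu_-$, because every other point is at squared distance at least $5Z^2(1-1/k)$ from it. Once the anchor of its pump is a seed, its rate is at most $\nu_+$.
- A reservoir point has rate at least $2\Lambda/k^2$, with equality once the reservoir contains a seed.

Call a draw *irregular* if it picks a tick point, or picks a sink whose anchor is not yet a seed. We claim that each of the first $k$ draws is irregular with probability $O(k^{-2})$, whatever the earlier draws were.

For the first draw, this holds because all ticks and sinks together weigh at most $5k^{-4}$. For a later draw, first consider a pump whose anchor is not a seed. The anchor is at distance at least $2Z$ from all seeds, and the ticks and sinks of the pump are within $3Z$ of it. So their total rate is $O(k^{-4})$ times the rate of that anchor. In the remaining pumps, the ticks have total rate at most $9\lambda Z^2/k^2$, while the reservoir has total rate at least $(k^2-k)\cdot2\Lambda/k^2\ge1$. This proves the claim.

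Now consider the following events.

- (E1) Fewer than $r$ of the first $k$ draws are irregular.
- (E2) Fewer than $r$ of the heavy points, stoppers and anchors fail to ring at level $1$ by time $T/2$.
- (E3) In every pump, at least $M$ sinks fail to ring at level $\nu_+$ by time $T$, and at most $3M$ sinks fail to ring at level $\nu_-$ by time $T$.
- (E4) At least $\sqrt k$ sinks fail to ring at level $\nu_+$ by time $T/2$.
- (E5) Between $5GM$ and $7GM$ reservoir points ring at level $2\Lambda/k^2$ by time $T$.

Event (E1) fails with probability at most $k^r\cdot O(k^{-2})^r\le\exp(-r)$. All the other counts are binomial. By (5), the count in (E2) has mean at most $G(K+2)k^{-8\kappa}\le1$, so (E2) fails with probability at most $1/r!$. We have $\exp(-\nu T)=2GM/k$ and $\nu T\le\ln k$. Hence both counts in (E3) have mean $(2\pm o(1))M$, and the count in (E4) has mean $(1-o(1))\sqrt{2GMk}\ge2\sqrt k$. The count in (E5) has mean $(1-o(1))2\Lambda T=(6-o(1))GM$. By Chernoff bounds and $M\ge r$, all five events hold except with probability $O(G)\exp(-\Omega(r))\le\exp(-k^c)$.

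Assume that they hold, and let $T^*$ be the time of the $k$-th seed. We show that $T/2<T^*\le T$.

Suppose $T^*\le T/2$. A sink counted in (E4) can be chosen by this time only in an irregular draw. So the first $k$ seeds consist of fewer than $r$ irregular draws, at most $k-1-\sqrt k$ other sites, and at most $7GM+1$ reservoir points. By (5) these add up to less than $k$, which is a contradiction.

At time $T$, the number of sites that are not seeds is at most $3GM+G(N+1)+r\le4GM$. The reservoir has at least $5GM$ seeds. So at least $k-1+GM\ge k$ seeds have been chosen, and $T^*\le T$.

Since $T^*>T/2$, event (E2) shows that fewer than $r$ heavy points, stoppers and anchors are missing from the first $k$ seeds. Discard the pumps that contain such a point or an irregular draw. There are fewer than $2r$ of them. In every other pump the seeds are regular. Since $T^*\le T$, the first part of (E3) shows that they omit at least $M$ sinks. This proves (b).

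Finally, the pumps contain at most $k-1-(G-2r)M+r<k$ of the first $k$ seeds. So the reservoir contains a seed, which completes the proof of (a). ∎

*Proof (Proof of Theorem 1).* The dataset is stable by Lemma 5. Assume that the conclusions of Lemma 6 hold.

The heavy points that are seeds lie in distinct clusters of $\mathcal S$. So $n\cdot\mathrm{dist}(\mathcal S,\mathcal P)\le r+O(G)$. By Lemma 5,
$$\mathrm{dist}(\mathcal S,\mathcal C^*)=O(\log^2k/K)\le k^{-c}.$$
This proves (a).

Since $r<K$, every part of $\mathcal X$ contains a seed. By the spacing of the parts and induction, every center stays in the convex hull of its own part and receives points only from that part. So **Lloyd** runs on each part separately, and Lemma 3 applies to at least $G-2r$ pumps with $V\ge M$.

A cluster that contains a keeper and $s$ sources has weight at least $s$ outside any one cluster of $\mathcal P$. Therefore
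$$n\cdot\mathrm{imp}(\mathcal L,\mathcal P)\ge(G-2r)\cdot\min\{K-K/q,\ M-N-1\}.$$
We have $\log^2k=o(M)$, because $M\ge r$. So Lemma 5 gives
$$\begin{aligned}\mathrm{imp}(\mathcal L,\mathcal C^*)&\ge\mathrm{imp}(\mathcal L,\mathcal P)-\mathrm{dist}(\mathcal C^*,\mathcal P)\\&\ge(1-o(1))\cdot\min\Big\{1-\frac1q,\ \frac{\epsilon\ln k}{75E\alpha}\Big\}\\&\ge\min\Big\{1-\eta,\ \frac{c\,\epsilon\ln k}\alpha\Big\}.\end{aligned}$$
This proves (b). ∎

## 4 Proof of Theorem 2

We return to unweighted multisets. Since $OPT>0$, all optimal clusters are nonempty. Let $w(x)$ be the distance from $x$ to the centroid of its own optimal cluster. Let $w_2(x)$ be its distance to the nearest other optimal centroid. The following lemma is a version of the margin lemma of [BBG09] for arbitrary cluster sizes. We include a proof for completeness.

**Lemma 7.** *Let $t=\lfloor12\epsilon n\rfloor+1$. Fewer than $t$ points have $w_2^2(x)\le\alpha\cdot OPT/t$.*

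*Proof.* Suppose there are $t$ such points. The *destination* of one of these points $x$ is the optimal cluster that defines $w_2(x)$. Color the optimal clusters red or blue at random. Mark those of the $t$ points whose own cluster is red and whose destination is blue. Some coloring marks at least $t/4$ points, and we fix such a coloring.

From each red cluster with $a\ge1$ marked points, move $\lceil a/2\rceil$ of them to their destinations. The new clustering costs at most $(1+\alpha)OPT$. Consider any matching of its clusters with the optimal clusters.

A red cluster with at least two points is divided into a moved part and a remaining part, each of size at least $a/3$. No new cluster meets both parts. So at least $a/3$ of its points are misclassified.

Next, suppose a blue cluster receives $s$ red clusters of size one. The resulting cluster wholly contains $s+1$ optimal clusters and is matched with at most one of them. This gives at least $s$ further misclassified points.

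In total, at least $t/12>\epsilon n$ points are misclassified. This contradicts stability. ∎

*Proof (Proof of Theorem 2).* Map each nonempty cluster of $\mathcal C$ to the optimal cluster whose centroid is nearest to its own centroid. Let $x$ lie in a cluster with centroid $z$, and suppose this cluster is mapped to an optimal cluster that does not contain $x$. Let $z'$ be the centroid of that optimal cluster, and let $z''$ be the optimal centroid of $x$. Then
$$w_2(x)\le\|x-z\|+\|z-z'\|\le\|x-z\|+\|z-z''\|\le2\|x-z\|+w(x).$$
Hence $w_2^2(x)\le6D(x,z)+3w^2(x)$. The sum of $w_2^2(x)$ over all such points is therefore at most $(6\rho+3)OPT\le9\rho\cdot OPT$.

By Lemma 7, the number of such points is at most $(t-1)+9\rho t/\alpha$. Since $t-1\le12\epsilon n$ and $t\le13\epsilon n$, this proves the first claim.

The expected cost of the seeds is at most $5(\ln k+2)OPT$ [MRS20], and **Lloyd** never raises the cost. Taking expectations gives the second claim. ∎

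## References

[ABC+15] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: integrality of clustering formulations. *In ITCS*, 2015. arXiv:1408.4045.

[ABLS13] M. Ackerman, S. Ben-David, D. Loker and S. Sabato. Clustering oligarchies. *In AISTATS*, 2013.

[AJP13] M. Agarwal, R. Jaiswal and A. Pal. k-means++ under approximation stability. *In TAMC*, pp. 84–95, 2013. Journal version in *Theoretical Computer Science*, 2015.

[AS12] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. *In APPROX-RANDOM*, 2012.

[AV06] D. Arthur and S. Vassilvitskii. How slow is the k-means method? *In SoCG*, pp. 144–153, 2006.

[AV07] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. *In SODA*, pp. 1027–1035, 2007.

[BBG09] M.-F. Balcan, A. Blum and A. Gupta. Approximate clustering without the approximation. *In SODA*, pp. 1068–1077, 2009.

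[BJA14] A. Bhattacharya, R. Jaiswal and N. Ailon. A tight lower bound instance for k-means++ in constant dimension. arXiv:1401.2912, 2014.

[BR11] T. Brunsch and H. Röglin. A bad instance for k-means++. *In TAMC*, pp. 344–352, 2011.

[HS05] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 41(3):185–202, 2005.

[JG12] R. Jaiswal and N. Garg. Analysis of k-means++ for separable data. *In APPROX-RANDOM*, pp. 591–602, 2012.

[KK10] A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. *In FOCS*, 2010.

[LZ16] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[MRS20] K. Makarychev, A. Reddy and L. Shan. Improved guarantees for k-means++ and k-means++ parallel. *In NeurIPS*, 2020. arXiv:2010.14487.

[ORSS06] R. Ostrovsky, Y. Rabani, L. J. Schulman and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *In FOCS*, pp. 165–176, 2006.

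[Red26] A. Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

[Vat11] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45(4):596–616, 2011.
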